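# Hierarchy Limits Superposition: Sharp Dimension Exponents for Cascaded Sparse Autoencoders on Random Concept Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) rely on superposition: $O(k^2\log n)$ dimensions can store $n$ concepts so that a one-layer encoder reads any $k$ of them at once. Cascaded SAEs ask in addition that each concept be a sparse combination of fewer parent concepts. We show that this requirement changes the scaling law. Take a random hierarchy in which each concept is the sum of $s$ parents and each parent has $D>s$ children, with $s$ and $D$ fixed. Optimize over all parent directions and all thresholded affine encoders, and require correct firing on every set of at most $k$ concepts. For $s=2$ and $k\le c\log n$, the dimension needed to read half of the concepts is **exponential in $k$, with base $D-1$**. For $s\ge3$ and $k\le n^c$, it is a power of $k$ with exponent **$1+\log(D-1)/\log(s-1)>2$**. The upper and lower bounds agree up to a factor $\log n$ and an arbitrarily small loss in the exponent. Weaker bounds of the same type hold for arbitrary real coefficients when $D$ is large, and for every well-conditioned two-parent cascade. On the random hierarchies, one hidden encoder layer restores dimension $O(k^2\log n)$.

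## 1 Introduction

An SAE writes an activation as a sparse sum of concept directions and detects each concept with one affine map followed by a nonlinearity. The usual justification is geometric. Exponentially many nearly orthogonal directions fit in a space, and each can serve as its own probe [2]. Garg, Kleinberg and Peng [3] made this precise: reading any $k$ of $n$ concepts takes about $k^2\log n$ dimensions.

That result lets the directions be chosen freely. Hierarchical SAEs give up this freedom. SAE++, proposed by Zhao et al. [1], trains a second SAE on the decoder columns of the first. Its joint objective pushes each Level-1 direction toward a sparse combination of Level-2 directions. The reported configuration has two parents per concept and half as many parents as concepts. Zhao et al. prove a capacity obstruction for stacked SAEs with a sparser second level, and observe that it does not apply to their cascade. The capacity of the cascade itself is left open.

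We therefore ask: *if concepts are built from shared parents, how many dimensions does an SAE need in order to read them?*

A probe for a concept must respond to one of its parents. It must then cancel that response on the siblings, which forces a response on their other parents, and so on outward. **Our key observation** is that on an expanding hierarchy this cancellation requires about as many dimensions as the number of concepts it reaches. Superposition gives almost no saving on that neighborhood. Our contributions are:

- For random regular hierarchies with unit coefficients, we determine the exponential rate (two parents) and the polynomial exponent (three or more) at which the required dimension grows with $k$ (Theorem 4.1).
- We show that well below this dimension, an encoder of bounded norm forces a constant Level-2 reconstruction error for these codes (Theorem 4.2).
- We prove lower bounds for arbitrary real coefficients, both on random hierarchies of large degree and for well-conditioned two-parent cascades on any hierarchy (Theorems 4.3 and 4.4).
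- We show that one hidden layer removes the cost in Theorem 4.1 (Theorem 4.5). With two parents, this is an exponential separation between one-layer and two-layer encoders.

## 2 Related Work

**SAEs on Decoder Weights.** Meta-SAEs decompose the decoder columns of a trained SAE [4]. Levinson [5] trains the two levels together to discourage such decompositions, whereas SAE++ [1] encourages them. We study what a successful decomposition implies for the first encoder.

**Capacity of Linear Readout.** For unconstrained directions, [3] proves that $O(k^2\log n)$ dimensions suffice. It also proves that $\Omega(k^2\log(n/k)/\log k)$ are needed when $n$ is large relative to $k$. Nonlinear decoding needs $O(k\log(n/k))$, so the gap there is about a factor $k$. Probabilistic criteria lead to smaller dimensions [6, 7], and the weakness of one-layer encoders is known as the amortisation gap [8]. Borobia et al. [9] relate affine decodability to minimum-$\ell_1$ representations; Lemma B.1 is a criterion of this kind. To our knowledge, no earlier work determines the capacity when the directions must factor through a sparse code.

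**Sparse Matrices and Expanders.** Nelson and Nguyen [10] bound the column sparsity of incoherent matrices. Our concepts may be highly coherent, since the probes are unrestricted. Naor's theorem that a spectral gap precludes low-dimensional embeddings [11] suggested our two-parent bound, although our proof does not use it. Tree-supported vectors close to the kernel of a biregular matrix appear in work of Guruswami, Manohar and Mosheiff [12]. We turn such vectors into exact dependencies in every low-dimensional image of the matrix. For arbitrary coefficients we adapt matrix scaling [13] and a tensoring argument from the study of unique games [14].

## 3 Methodology

### 3.1 Preliminary: Readable Concepts

We write $n,m,k,s$ for the quantities $n_1,n_2,k_1,k_2$ of [1]. Let $W=[w_1,\dots,w_n]\in\mathbb R^{d\times n}$ be the Level-1 decoder, and put $x_S=\sum_{i\in S}w_i$.

**Definition 3.1.** Concept $j$ is **$k$-readable** if there is an affine function $\varphi_j$ such that, for all $S\subseteq[n]$ with $|S|\le k$,
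$$\varphi_j(x_S)>0\iff j\in S .$$

A ReLU, JumpReLU or gated latent needs this property to fire on the right inputs. We require no margin, norm bound or accuracy of magnitudes. As in the stacked-SAE analysis of [1], the criterion is uniform over supports.

A TopK encoder only ranks its latents. We call a set $J\subseteq[n]$ **TopK-readable** if there are affine functions with $\varphi_j(x_S)>\varphi_i(x_S)$ whenever $|S|=k$, $j\in J\cap S$ and $i\in J\setminus S$.

### 3.2 From Flat Dictionaries to Cascades

Zero Level-2 reconstruction error means
$$W=XF+w_0\mathbf 1^\top. \tag{1}$$
Here $X\in\mathbb R^{d\times m}$ holds the parent directions, $w_0$ is a bias, and $F\in\mathbb R^{m\times n}$ has at most $s$ nonzero entries per column.

An **$(s,D)$-hierarchy** is a matrix $H\in\{0,1\}^{m\times n}$ with column sums $s$ and row sums $D$. Since $ns=mD$, there are fewer parents than concepts exactly when $D>s$. For $F=H$ the bias can be absorbed into $X$. Define
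$$d_H(k)=\min\{d:\ \text{for some }X\in\mathbb R^{d\times m},\text{ at least }n/2\text{ concepts of }XH\text{ are }k\text{-readable}\}.$$
Throughout,
$$a=s-1,\qquad b=D-1,\qquad K_t=1+a+\dots+a^t .$$

### 3.3 Discussion and Insight: Why Shared Parents Cost Dimensions

Take $s=2$, so that parents are vertices of a graph and concepts are edges. Consider a path centered at edge $j$. The alternating sum of its concept vectors telescopes to its two end vertices. Thus the even edges and the odd edges give activations that differ only by two distant parents, and exactly one of the two sets contains $j$.

Now average over all paths that extend $t$ steps in each direction. Each end becomes an average of $b^t$ parents. If the graph expands and $d\ll b^t$, most such averages are close to the mean of all parents. The convex hulls of the activations with and without $j$ then meet, so no affine probe separates them.

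For larger $s$, paths become trees, and $k$ active concepts reach the depth $t$ at which $K_t\approx k$. The neighborhood of that depth contains about $(ab)^t$ concepts. This number turns out to be the required dimension.

## 4 Theoretical Analysis

"With high probability" refers to $n\to\infty$ with $s$ and $D$ fixed. **All proofs are in Appendix B.**

### 4.1 The Dimension Law

**Theorem 4.1 (Dimension Cost of a Random Hierarchy).** *Fix $2\le s<D$ and $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on these parameters, such that with high probability a uniformly random $(s,D)$-hierarchy $H$ satisfies the following.*

*(a) If $s=2$, then for all $1\le k\le c\log n$,*
$$c\,(D-1)^{(1-\varepsilon)k}\ \le\ d_H(k)\ \le\ Ck^2(D-1)^k\log n .$$

*(b) If $s\ge3$, then for all $1\le k\le n^c$,*
$$c\,k^{\theta-\varepsilon}\ \le\ d_H(k)\ \le\ Ck^{\theta}\log n,\qquad \theta=1+\frac{\log(D-1)}{\log(s-1)} .$$

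*The upper bounds make all but $o(n)$ concepts readable. The lower bounds also hold if we only require a TopK-readable set of at least $n/2$ concepts, with $k/2$ replacing $k$ in (a).*

At $D=s$ the formula for $\theta$ gives the flat exponent $2$, and any fixed compression $m/n<1$ raises it. With the ratios used in [1], namely $s=2$ and $D=4$, the dimension grows like $3^k$.

A small Level-2 error does not remove the obstruction unless the encoder has large norm.

**Theorem 4.2 (A Floor on the Level-2 Error).** *In the setting and ranges of Theorem 4.1, the following also holds with high probability. Suppose $d<c(D-1)^{(1-\varepsilon)k/2}$ if $s=2$, or $d<ck^{\theta-\varepsilon}$ if $s\ge3$. Let $W\in\mathbb R^{d\times n}$ be any decoder in which at least $n/2$ concepts are $k$-readable, by probes whose gradients satisfy $\langle g_j,w_j\rangle=1$ and $\|g_j\|_2\le L$. Then*
$$\min_X\frac1n\|W-XH\|_F^2\ \ge\ \frac{c}{L^2}.$$

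### 4.2 Learned Coefficients

A trained cascade chooses its coefficients. The next theorem allows any signs and magnitudes, chosen after seeing the hierarchy.

**Theorem 4.3 (Arbitrary Coefficients on a Random Hierarchy).** *Fix $s\ge2$ and $D\ge2^{10}s^7$. With high probability, a uniformly random $(s,D)$-hierarchy $H$ has the following property. Let $t\ge2$ and $200sK_t\le k\le\sqrt n$. If $W$ satisfies (1) with $\operatorname{supp}F\subseteq\operatorname{supp}H$, and at least $n/2$ concepts are $k$-readable, then*
$$d\ \ge\ \Big(\frac k{200}\Big)^2\Big(\frac{D}{2^{10}s^7}\Big)^{t/2}.$$

For large $D$, this is $D^{\Omega(k)}$ when $s=2$, and $k^{\Omega(\log D/\log s)}$ when $s\ge3$. Optimizing the coefficients can therefore lower the exponents of Theorem 4.1 by at most a constant factor.

With two parents, randomness and regularity can be replaced by one number computed from the codes.

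**Theorem 4.4 (Well-Conditioned Two-Parent Cascades).** *Let $W$ satisfy (1) with $s=2$ and $F\ne0$, and put $\delta=1-m/n$. Delete the zero rows of $F$ and normalize the others to unit length, giving $\tilde F$. Let $\sigma$ be the least nonzero eigenvalue of $\tilde F\tilde F^\top$. If all concepts are $k$-readable, $\delta k\ge16$ and $k\le\sqrt n$, then*
$$d\ \ge\ (\delta k/5)^2\exp\big(\sigma\lfloor\delta k/2\rfloor\big).$$

### 4.3 One Hidden Layer Avoids the Cost

**Theorem 4.5 (Two-Layer Readout).** *In the setting and ranges of Theorem 4.1, with high probability there is $X$ with $d\le Ck^2\log n$ and the following property. For $W=XH$, a network with one hidden layer of $2sn$ ReLUs and thresholded affine outputs decides whether $j\in S$ from $x_S$, for all $|S|\le k$ and all $j$ outside a fixed set of $o(n)$ concepts.*

For $s=2$ and $k=\lfloor c\log n\rfloor$, two layers work in dimension $O(\log^3n)$. One layer needs dimension $n^{\Omega(1)}$, however the parents are embedded.

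## 5 Conclusion

We determined how the dimension of a cascaded SAE must grow with sparsity under uniform readout, for random regular hierarchies with unit coefficients. The quadratic law for flat dictionaries becomes a higher power with three or more parents per concept, and an exponential with two. The activations still contain the information: an encoder that first recovers the parents reads almost all children in $O(k^2\log n)$ dimensions. This suggests pairing a hierarchical decoder with a hierarchical encoder.

## Appendix A. Limitations

**Scope of the criterion.** Our obstruction uses inputs in which related concepts occur together. We prove no lower bound for independently sampled supports.

**Dependence on the hierarchy.** Every lower bound uses expansion or conditioning. We do not know whether a specially designed, ill-conditioned two-parent cascade with $n\ge2m$ can be read in dimension polynomial in $k$.

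**Remaining gaps.** Theorem 4.1 leaves a factor $\log n$, and its two-parent TopK bound loses a factor two in the exponent. The constants are too weak to constrain the experiments of [1] at $k=6$. We report no experiments and do not analyze training.

## Appendix B. Theoretical Analysis

We write $z=z^+-z^-$ for the positive and negative parts of a vector, $\|M\|$ for the operator norm, and $|M|$ for the entrywise absolute value.

### B.1 Auxiliary Lemmas

**Lemma B.1 (Dependencies prevent readout).** *Let $z(j)=1$, $\|z\|_\infty\le1$ and $\|z^\pm\|_1\le k$.*

*(i) If $j$ is $k$-readable by a probe with gradient $g_j$, then $\langle g_j,Wz\rangle>0$. In particular $Wz\ne0$.*

*(ii) If $Wz=0$, $\mathbf 1^\top z=0$, $z(j')=-1$ and $n\ge3k$, then no TopK-readable set contains both $j$ and $j'$.*

*Proof.* (i) The polytope $\{y\in[0,1]^n:\mathbf 1^\top y\le k\}$ has $0/1$ vertices. The vector $z^+$ lies in its face $y(j)=1$, and $z^-$ lies in its face $y(j)=0$. Hence $\varphi_j(Wz^+)>0\ge\varphi_j(Wz^-)$.

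(ii) Since $n-\|z\|_1\ge k$, there is $p$ with $0\le p\le\mathbf 1-|z|$ and $\mathbf 1^\top p=k-\|z^+\|_1$. Then $z^++p$ is a convex combination of indicators of $k$-sets containing $j$ but not $j'$. The reverse holds for $z^-+p$. So $\varphi_j-\varphi_{j'}$ would be both positive and negative at $W(z^++p)=W(z^-+p)$. ∎

View $H$ as a bipartite graph between parents and concepts. A concept is **$t$-acyclic** if the vertices within distance $2t+2$ of it induce a tree. We call $H$ **$\eta$-Ramanujan** if every eigenvalue $x$ of $HH^\top$ on $\mathbf 1^\perp$ satisfies
$$|x-a-b|\le2\sqrt{ab}\,\cosh\eta .$$

**Lemma B.2 (Random hierarchies).** *Fix $2\le s<D$ and $\eta>0$, and let $t_0=\lfloor\frac1{10}\log_Dn\rfloor$. With high probability, $H$ is $\eta$-Ramanujan and all but $o(n)$ concepts are $t_0$-acyclic.*

*Proof.* By [15, Theorem 4], with high probability $H$ has rank $m$ and all its singular values except the largest lie in $[\sqrt b-\sqrt a-o(1),\ \sqrt b+\sqrt a+o(1)]$. This gives the first claim.

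In the configuration model, exploring a ball of radius $2t_0+2$ matches $O(D^{2t_0})$ half-edges. Each closes a cycle with probability $O(D^{2t_0}/n)$. So a given concept fails to be $t_0$-acyclic with probability $O(n^{-3/5})$. Apply Markov's inequality, and then condition on the graph being simple, an event whose probability is bounded away from zero. ∎

### B.2 Exact Dependencies in Low Dimension

Let $A_\ell\in\mathbb R^{n\times n}$ count non-backtracking walks of length $2\ell$ between concepts. Fix $t\ge0$ and set
$$T=\sum_{\ell=0}^t(-1/b)^\ell A_\ell,\qquad v_j=Te_j .$$
If $j$ is $t$-acyclic and $1\le\ell\le t$, there are $sb(ab)^{\ell-1}$ concepts at distance $2\ell$ from $j$. Their entries in $v_j$ have sign $(-1)^\ell$ and total absolute value $sa^{\ell-1}=a^\ell+a^{\ell-1}$. Thus
$$v_j(j)=1,\qquad |v_j(i)|\le\tfrac12\ \ (i\ne j),\qquad \{\|v_j^+\|_1,\|v_j^-\|_1\}=\{K_t,\ K_t-a^t\}. \tag{2}$$
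Let $U$ be the intersection of the row space of $H$ with $\mathbf 1^\perp$. Since $H^\top\mathbf 1=s\mathbf 1$, we have the orthogonal decomposition $\mathbb R^n=\operatorname{span}(\mathbf 1)\oplus U\oplus\ker H$.

**Lemma B.3 (Spectral decay).** *The matrix $T$ is a polynomial in $H^\top H$, and $\|T|_{\ker H}\|\le1+s$. If $H$ is $\eta$-Ramanujan, then*
$$\|T|_U\|\le(2t+1)\,e^{\eta t}(a/b)^{t/2}.$$

*Proof.* Let $O_\ell\in\mathbb R^{m\times n}$ count non-backtracking walks of length $2\ell+1$ from concepts to parents, so $O_0=H$. Extending a walk by one step gives $H^\top O_0=A_1+sI$ and, for $\ell\ge1$,
$$HA_\ell=O_\ell+bO_{\ell-1},\qquad H^\top O_\ell=A_{\ell+1}+aA_\ell .$$
Hence each $A_\ell$ is a polynomial in $H^\top H$, and $O_\ell=Hq_\ell(H^\top H)$, where
$$q_0=1,\qquad q_1=x-a-b-1,\qquad q_{\ell+1}=(x-a-b)q_\ell-ab\,q_{\ell-1}.$$
On $\ker H$, the matrix $A_\ell$ acts as $-s(-a)^{\ell-1}$ for $\ell\ge1$. So $T$ acts there as the scalar $1+\sum_{\ell=1}^tsa^{\ell-1}/b^\ell\le1+s/(b-a)\le1+s$.

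The sum defining $HT$ telescopes to $(-1/b)^tO_t$. Since $H$ is injective on $U$, it follows that $T=(-1/b)^tq_t(H^\top H)$ on $U$. Put $y=(x-a-b)/(2\sqrt{ab})$, and let $\mathcal U_t$ denote the Chebyshev polynomials of the second kind, with $\mathcal U_{-1}=0$. The recurrence gives
$$q_t(x)=(ab)^{t/2}\,\mathcal U_t(y)-(ab)^{(t-1)/2}\,\mathcal U_{t-1}(y).$$
The eigenvalues of $H^\top H$ on $U$ have $|y|\le\cosh\eta$, and there $|\mathcal U_t(y)|\le(t+1)e^{\eta t}$. ∎

**Lemma B.4 (Tree vectors become dependencies).** *Let $H$ be $\eta$-Ramanujan and $X\in\mathbb R^{d\times m}$. Let $K_t\le k$, $1\le h\le k$ and $n\ge100k^2$, and put $\tau=h/(50k)$. There is a matrix $Z=[z_1,\dots,z_n]$ with $XHZ=0$, $\mathbf 1^\top Z=0$ and $\|Z\|\le\|T|_{\mathbf 1^\perp}\|$, such that*
$$\|z_j-v_j\|_\infty\le\tau,\qquad\|z_j^\pm\|_1\le K_t+h/100 \tag{3}$$
*for all $t$-acyclic $j$ with at most*
$$N=10^4\,n\,d\,h^{-2}(2t+1)^2e^{2\eta t}(a/b)^t \tag{4}$$
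*exceptions.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of $\mathbf 1$ and the rows of $XH$, and set $Z=(I-\Pi)T$. The first three properties follow at once, because $T$ preserves both $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$.

Write $\Pi=\mathbf 1\mathbf 1^\top/n+\Pi_0$. The range of $\Pi_0$ is a subspace of $U$ of dimension at most $d$. By Lemma B.3,
$$\sum_j\|\Pi_0v_j\|_2^2=\|T\Pi_0\|_F^2\le d\,(2t+1)^2e^{2\eta t}(a/b)^t .$$
So $\|\Pi_0v_j\|_2\le h/(100\sqrt n)$ for all but at most $N$ indices. Take such an index $j$ that is $t$-acyclic. Then
$$z_j=v_j-\frac{(-a)^t}{n}\mathbf 1-\Pi_0v_j .$$
The second term has $\ell_1$ norm $a^t$ and the sign of the lighter part of $v_j$. By (2), adding it leaves both parts with norm at most $K_t$. The third term has $\ell_1$ norm at most $h/100$. Together the two terms change each entry by at most $k/n+h/(100\sqrt n)\le\tau$. ∎

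### B.3 Proof of Theorem 4.1

Fix a small $\eta=\eta(s,D,\varepsilon)>0$ and work on the event of Lemma B.2. Choose $c$ small enough that $n\ge100k^2$ and every depth $t$ below is at most $t_0$. For the lower bounds we may assume $k\ge4$, since smaller $k$ are covered by decreasing $c$.

**Choice of parameters.** Put $h=k-K_t$ for threshold readout and $h=k-2K_t$ for TopK.

- If $s=2$, then $K_t=t+1$. Take $t=k-2$ for threshold readout and $t=\lfloor(k-3)/2\rfloor$ for TopK. In both cases $h\ge1$.
- If $s\ge3$, take the largest $t$ with $K_t\le k/4$. Then $h\ge k/2$, $t\le\log_2k$ and $a^t\ge k/(8a)$. Since $b/a=a^{\theta-2}$, the product $h^2(b/a)^t$ is at least a constant times $k^\theta$.

In each case, for small $\eta$ and $c$, (4) gives $N\le n/8$ whenever $d$ is below the claimed lower bound. Call $j$ *good* if it is $t$-acyclic and satisfies (3). For such $d$, any set of at least $n/2$ concepts contains at least $n/4$ good ones.

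**Lower bound for threshold readout.** Let $j$ be good. Since $\tau\le1/50$,
$$z_j(j)\ge1-\tau>\tfrac12+\tau\ge|z_j(i)|\qquad(i\ne j).$$
Also $\|z_j^\pm\|_1\le k-h+h/100\le k(1-\tau)$. Lemma B.1(i), applied to $z_j/z_j(j)$, shows that $j$ is not $k$-readable. So fewer than $n/2$ concepts are readable.

**Lower bound for TopK.** A ball of radius $4t$ contains at most $D^{4t+1}=o(n)$ concepts. So any set of at least $n/2$ concepts contains good $j,j'$ for which $v_j$ and $v_{j'}$ have disjoint supports.

The submatrix of $Z$ on $\{j,j'\}$ is entrywise within $\tau$ of the identity. Hence there are coefficients with $|\alpha|,|\alpha'|\le(1-2\tau)^{-1}\le1+3\tau$ such that $z=\alpha z_j+\alpha'z_{j'}$ has $z(j)=1$ and $z(j')=-1$. Its other entries have magnitude at most $(1+3\tau)(\frac12+2\tau)<1$. Its entries sum to zero, so
$$\|z^\pm\|_1=\tfrac12\|z\|_1\le2(1+3\tau)(K_t+h/100)\le2K_t+h=k .$$
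Lemma B.1(ii) shows that the set is not TopK-readable.

**Upper bound.** Now let $t$ be the least integer with $K_t\ge k$, and let $j$ be $t$-acyclic. Define $p_j\in\mathbb R^m$ by
$$p_j(u)=(-1)^\ell K_{t-\ell}\quad\text{if }u\text{ is at distance }2\ell+1\le2t+1\text{ from }j,$$
and $p_j(u)=0$ otherwise. Then $\langle p_j,He_j\rangle=sK_t\ge sk$.

A concept $i$ at distance $2\ell$, with $1\le\ell\le t+1$, has one parent closer to $j$ and $a$ parents farther away. With $K_{-1}=0$,
$$|\langle p_j,He_i\rangle|=K_{t-\ell+1}-aK_{t-\ell}=1 .$$
All more distant concepts give $0$. So for $|S|\le k$,
$$\langle p_j,H\mathbf 1_S\rangle\ge(s-1)k+1\ \text{ if }j\in S,\qquad\langle p_j,H\mathbf 1_S\rangle\le k\ \text{ if }j\notin S. \tag{5}$$
Moreover, $K_r\le(r+1)a^r$ and $a<b$ give
$$\|p_j\|_2^2=s\sum_{r=0}^t(ab)^{t-r}K_r^2\le s(ab)^t\sum_{r\ge0}(r+1)^2(a/b)^r=O\big((ab)^t\big).$$

We use the inner-product form of the Johnson–Lindenstrauss lemma [16]. For any $M$ vectors and $\zeta\in(0,1)$, some linear map into dimension $O(\zeta^{-2}\log M)$ changes each inner product $\langle p,q\rangle$ among them by at most $\zeta\|p\|_2\|q\|_2$. Hence for $\xi\le1/3$ there is $X$ with $d=O(\xi^{-2}(ab)^t\log n)$ and
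$$|\langle Xp_j,XHe_i\rangle-\langle p_j,He_i\rangle|\le\xi$$
for all $i$ and all $t$-acyclic $j$. Use $Xp_j$ as the probe. The values in (5) change by at most $k\xi$.

- If $s=2$, take $\xi=1/(3k)$ and threshold $k+\frac12$. Here $(ab)^t=(D-1)^{k-1}$.
- If $s\ge3$, take $\xi=1/3$ and threshold $3k/2$. Here $a^{t-1}\le k$, so $(ab)^t=a^{\theta t}\le ab\,k^\theta$.

In both cases every $t$-acyclic concept is readable in the claimed dimension. ∎

### B.4 Proof of Theorem 4.2

Fix $X$, write $W=XH+\Xi$, and apply Lemma B.4 with the TopK parameters, so that $k=2K_t+h$. At least $n/4$ of the given readable concepts are good. For such a concept $j$, put
$$y=e_j+\tfrac32\big(z_j-z_j(j)e_j\big).$$
By (2) and (3), $\|y\|_\infty=1$ and $\|y^\pm\|_1\le1+\frac32(K_t+h/100)\le k$. Lemma B.1(i) gives $\langle g_j,Wy\rangle>0$. Therefore
$$\langle g_j,\Xi z_j\rangle=\langle g_j,Wz_j\rangle=z_j(j)+\tfrac23\big(\langle g_j,Wy\rangle-1\big)>\tfrac13-\tau>\tfrac14 .$$
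Summing over these concepts gives
$$\frac{n}{64L^2}\le\|\Xi Z\|_F^2\le\|Z\|^2\|\Xi\|_F^2 .$$
For $\eta$ small enough that $e^{2\eta}a/b<1$, Lemma B.3 bounds $\|Z\|$ independently of $t$. ∎

### B.5 Auxiliary Lemmas for Real Coefficients

**Lemma B.5 (Dependencies for general codes).** *Let $\tilde F\in\mathbb R^{m\times n}$ have unit rows and $s$-sparse columns, with $s\ge2$. For $0<\omega\le1$, let $T=(I-\omega\tilde F^\top\tilde F)^t$. Then $\|\tilde F\|^2\le s$ and*
$$\sum_{i,j}|(I-T)_{ij}|\le n\,\omega s\sum_{\ell<t}(1-\omega+\omega a)^\ell. \tag{6}$$
*For any $\tilde X\in\mathbb R^{d\times m}$, $w_0\in\mathbb R^d$ and $\gamma\in\mathbb R^n$, there is an orthogonal projector $\Pi$ with $(\tilde X\tilde F+w_0\gamma^\top)(I-\Pi)=0$ and*
$$E:=\|\Pi T\|_F^2\le\|T\|^2+\sum_{r\le d}\nu_r^2 . \tag{7}$$
*Here $\nu_1\ge\nu_2\ge\cdots$ are the absolute eigenvalues of $T$ on the row space of $\tilde F$, padded with zeros.*

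*Proof.* Cauchy–Schwarz in each column gives $\||\tilde F|^\top y\|_2^2\le s\|y\|_2^2$. So $\|\tilde F\|^2\le\||\tilde F|\|^2\le s$.

Put $R=\tilde F\tilde F^\top-I$. Entrywise, $|R|\le|\tilde F||\tilde F|^\top-I$. The right side has spectrum in $[-1,a]$, so $\||R|\|\le a$. Now
$$I-T=\omega\tilde F^\top\sum_{\ell<t}\big((1-\omega)I-\omega R\big)^\ell\tilde F .$$
Take entrywise absolute values and use $\mathbf 1^\top M\mathbf 1\le n\|M\|$ to obtain (6).

Let $\Pi$ project onto the span of $\gamma$ and the rows of $\tilde X\tilde F$. It is the orthogonal sum of a projector of rank at most $d$ inside the row space of $\tilde F$ and a projector of rank at most one. This gives (7). ∎

The next lemma balances arbitrary coefficients. It never enlarges a column factor, which will let us transfer dependencies back to $W$.

**Lemma B.6 (Balancing).** *Let $F$ have the same support as an $(s,D)$-hierarchy, and put $\beta=D/(4s)$. There are positive diagonal matrices $\Delta$ and $\Gamma=\operatorname{diag}(\gamma)$ such that:*

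1. *every row of $\Delta F\Gamma$ has squared norm $\beta$, and every column has norm at most $1$;*
2. *every $\gamma_j\le1$, with equality for at least $3n/4$ indices.*

*Proof.* Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\log x$ for $x>1$. For $y\in\mathbb R^m$, put $N_j(y)=\sum_ue^{y_u}F_{uj}^2$ and
$$\Phi(y)=\sum_j\psi(N_j(y))-\beta\sum_uy_u .$$
Since $\psi(x)\ge\max(0,\log x)$, we have $\psi(N_j)\ge\frac1s\sum_uH_{uj}y_u^+-C_F$ for a constant $C_F$. Thus
$$\Phi(y)\ge(D/s-\beta)\|y^+\|_1+\beta\|y^-\|_1-nC_F ,$$
so the continuously differentiable function $\Phi$ attains its minimum.

At a minimizer, set $\Delta_{uu}^2=e^{y_u}$ and $\gamma_j^2=\psi'(N_j)=\min(1,1/N_j)$. The condition $\nabla\Phi=0$ says that each row has squared norm $\beta$. Column $j$ has squared norm $\min(N_j,1)$, which equals $1$ if $\gamma_j<1$. These squared norms sum to $\beta m=n/4$. ∎

**Lemma B.7 (Few large eigenvalues).** *Let $P\in\mathbb R^{m\times m}$ be symmetric and stochastic, with $\|P|_{\mathbf 1^\perp}\|\le\lambda$. Let $R$ be symmetric with $|R|\le\kappa P$ entrywise. Then the $r$-th largest absolute eigenvalue $\rho_r$ of $R$ satisfies $\rho_r^2\le\kappa^2(1/r+\lambda)$.*

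*Proof.* Let $Y\in\mathbb R^{m\times r}$ have the corresponding top $r$ orthonormal eigenvectors as columns. Obtain $Y'$ by negating the columns with negative eigenvalues. Denote the rows by $y_u$ and $y'_u$, and put $\Psi_u=y_uy_u^\top/\|y_u\|_2$, with $\Psi_u=0$ if $y_u=0$. Define $\Psi'_u$ likewise. By Cauchy–Schwarz,
$$r\rho_r\le\kappa\sum_{u,v}P_{uv}|\langle y_u,y'_v\rangle|\le\kappa\Big(\sum_{u,v}P_{uv}\|y_u\|_2\|y_v\|_2\Big)^{1/2}\Big(\sum_{u,v}P_{uv}\langle\Psi_u,\Psi'_v\rangle\Big)^{1/2}.$$
The first sum is at most $\sum_u\|y_u\|_2^2=r$.

For the second, note that $\sum_u\|\Psi_u\|_F^2=r$. If $\hat Y$ is $Y$ with its nonzero rows normalized, then $\|\sum_u\Psi_u\|_F=\|Y^\top\hat Y\|_F\le\sqrt m$. The same bounds hold for $\Psi'$. Splitting $P$ into $\mathbf 1\mathbf 1^\top/m$ and a matrix of norm at most $\lambda$ bounds the second sum by $1+\lambda r$. ∎

### B.6 Proof of Theorem 4.3

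By Lemma B.2, we may assume that $H$ is $\eta$-Ramanujan with $\cosh\eta=3/2$. The stochastic matrix $P=(HH^\top-DI)/(Da)$ then has
$$\|P|_{\mathbf 1^\perp}\|\le\frac{a+3\sqrt{aD}}{Da}\le\lambda:=\frac4{\sqrt{aD}} .$$
After a small shift of each threshold, readability consists of finitely many strict inequalities. So we may perturb $F$ to have exactly the support of $H$.

**Spectrum.** Apply Lemma B.6, and put $\tilde F=\Delta F\Gamma/\sqrt\beta$ and $R=\tilde F\tilde F^\top-I$. Then $W\Gamma=\tilde X\tilde F+w_0\gamma^\top$ for some $\tilde X$.

The diagonal of $R$ vanishes. The columns of $\Delta F\Gamma$ have norm at most one, so $|R_{uv}|\le(HH^\top)_{uv}/(2\beta)$ for $u\ne v$. Hence $|R|\le2saP$. Lemma B.7 and $\|R\|\le a$ give
$$\rho_r^2\le\max\big\{a^2\min(1,8s^2/r),\ \mu\big\},\qquad\mu:=\Big(\frac{2^{10}s^7}{D}\Big)^{1/2}\le1,$$
where we used $8s^2a^2\lambda\le\mu$. Since $t\ge2$, for every $M$,
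$$\sum_{r\le M}\rho_r^{2t}\le16s^2a^{2t}+M\mu^t. \tag{8}$$

**Dependencies.** Put $\bar k=k/200$, so that $sa^t\le sK_t\le\bar k$. Suppose, for a contradiction, that $d\mu^t<\bar k^2$. Apply Lemma B.5 with $\omega=1$. The matrix $T$ is the identity on $\ker\tilde F$, and its absolute eigenvalues on the row space are among the $\rho_r^t$. Thus $\|T\|\le a^t$, and (7) and (8) give
$$E\le18\bar k^2,\qquad\|I-T\|_F^2\le\sum_{r\le m}(1+\rho_r^t)^2\le4m+32\bar k^2 .$$
Let $z_j=(I-\Pi)Te_j$, so that $W\Gamma z_j=0$. By (6), Cauchy–Schwarz and $k\le\sqrt n$,
$$\frac1n\sum_j\|z_j-e_j\|_1\le sK_{t-1}+\sqrt E\le0.03\,k,$$
$$\frac1n\sum_j\|z_j-e_j\|_2^2\le\frac{8m+100\bar k^2}{n}\le\frac{8s}D+\frac1{400}\le0.003 .$$
By Markov's inequality and Lemma B.6, a fraction at least $1-0.12-0.012-0.25>\frac12$ of the indices satisfy all of
$$\|z_j-e_j\|_1\le k/4,\qquad\|z_j-e_j\|_2\le\tfrac12,\qquad\gamma_j=1 .$$
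For such $j$, the vector $z=\Gamma z_j$ lies in $\ker W$. It has $z(j)\ge\frac12\ge|z(i)|$ for $i\ne j$, and $\|z\|_1\le1+k/4\le k\,z(j)$. By Lemma B.1(i), concept $j$ is not $k$-readable. So fewer than half of the concepts are readable, a contradiction. ∎

### B.7 Proof of Theorem 4.4

Apply Lemma B.5 with $\omega=\frac12$, $\gamma=\mathbf 1$ and $t=\lfloor\delta k/2\rfloor$. The eigenvalues of $T$ lie in $[0,1]$. They equal $1$ on $\ker\tilde F$, which has dimension at least $\delta n$, and they are at most $e^{-\sigma t/2}$ on the row space. Hence
$$\operatorname{tr}T\ge\delta n,\qquad\sum_{i,j}|T_{ij}|\le(1+t)n,\qquad E\le1+de^{-\sigma t}.$$
Every $z\in\ker W$ satisfies $k\|z\|_\infty\le\|z\|_1$. Otherwise, dividing $z$ by an entry of largest magnitude would contradict Lemma B.1(i). Summing this inequality over the columns of $Z=(I-\Pi)T$ gives
$$k\big(\delta n-\sqrt{nE}\big)\le k\operatorname{tr}Z\le\sum_{i,j}|Z_{ij}|\le(1+t)n+n\sqrt E .$$
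Since $k\le\sqrt n$, we get $\delta k\le1+t+2\sqrt E$. With $\delta k\ge16$, this yields $\sqrt E\ge7\delta k/32$. Therefore
$$de^{-\sigma t}\ge E-1\ge\tfrac{45}{1024}(\delta k)^2\ge(\delta k/5)^2 .\qquad∎$$

### B.8 Proof of Theorem 4.5

By the Johnson–Lindenstrauss lemma, there is $X$ with $d=O(s^2k^2\log m)$ such that every entry of $X^\top X-I$ has magnitude at most $1/(4sk)$. For $|S|\le k$, the vector $y=H\mathbf 1_S$ has entries in $\{0,\dots,D\}$ and $\|y\|_1\le sk$. So $\|X^\top x_S-y\|_\infty\le\frac14$. The function
$$r(z)=2\sum_{i=1}^D\Big[\operatorname{ReLU}\big(z-i+\tfrac34\big)-\operatorname{ReLU}\big(z-i+\tfrac14\big)\Big]$$
maps every point within $\frac14$ of an integer in $\{0,\dots,D\}$ to that integer. Applied coordinatewise to $X^\top x_S$, it recovers $y$ exactly with $2Dm=2sn$ ReLUs.

Take $t$ and $p_j$ as in the upper bound of Theorem 4.1. The output $\langle p_j,y\rangle-k-\frac12$ is affine in the hidden units. By (5), it is positive exactly when $j\in S$, for every $t$-acyclic $j$. By Lemma B.2, these are all but $o(n)$ concepts. ∎
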